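# Simplifying the Convergence Analysis of SGD in Online Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online continual learning (OCL), stochastic gradient descent (SGD) runs on a loss that changes between updates. Cai, Koltun and Sener (2022) bound the smallest expected squared gradient norm along such a run by three terms, which account for optimization, noise and drift. Their proof follows the standard route: apply the descent lemma, then decompose the second moment of the stochastic gradient. We replace these two steps with one tangent inequality, applied to the loss minus a quadratic centered at the *noiseless* update. The second moment never appears, each assumption is used once, and the only calculus theorem needed is the mean value theorem. We obtain the same bound with the same constants, and we correct two misprints in its statement.

## 1 Introduction

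A continual learner trains on a data pool that keeps changing, so its objective moves while it is being optimized. Small learning rates suppress gradient noise, but large ones are needed to follow the objective. The main theorem of Cai et al. (2022) quantifies this conflict and motivates their moving average optimizer.

The existing proof is elementary, and most of its length has one cause. The descent lemma charges each update for its squared distance from the *previous iterate*, which produces the squared norm of the stochastic gradient. The assumptions control a different quantity, the squared norm of the *noise*. Converting one into the other requires splitting the stochastic gradient, expanding a square, removing a cross term and regrouping.

This conversion can be avoided. We measure distance from the point that an exact gradient step would have reached. That distance is the learning rate times the norm of the noise, so the noise assumption applies as it stands.

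In short, we give a self-contained proof that reads the one-step estimate off a single tangent inequality and sums it. We also show that the bound can hold with equality, and that the two corrections to its statement are necessary.

## 2 Related Work

**SGD with a fixed loss.** The stationary bound is due to Ghadimi and Lan (2013, Theorem 2.1). They start from the descent lemma (Nesterov, 2004, Lemma 1.2.3) and expand the squared stochastic gradient. The shortest treatments we know package this expansion as a bias–variance identity (Bottou et al., 2018, Section 4; Ajalloeian and Stich, 2020, Lemma 2). We keep their telescoping sum and change how the one-step estimate is obtained.

**SGD with a changing loss.** Besbes et al. (2015) measure drift by uniform differences between consecutive convex losses. Cai et al. (2022) add this measure to the argument of Ghadimi and Lan, and theirs is the theorem proved here. Margapuri and Teber (2026, Theorem 5.14) give a similar three-term bound for adaptively generated losses and a constant learning rate of at most $1/L$.

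**Smoothness as concavity.** It is classical that subtracting a large enough quadratic makes a smooth function concave. Bauschke et al. (2017) and Lu et al. (2018, Proposition 1.1) build on this view of the descent lemma. The latter also re-center non-quadratic reference functions to improve constants (Remark 2.3). Kleinberg et al. (2018) use the noiseless update as an auxiliary sequence to study escape from local minima. Our contribution is to take that point as the center of the quadratic, a use we have not seen elsewhere.

## 3 Preliminaries

**Problem definition.** Fix differentiable losses $l_1,l_2,\ldots:\mathbb R^d\to\mathbb R$, an initial model $\theta_0$, and learning rates $\alpha_1,\alpha_2,\ldots\ge0$. SGD computes

$$\theta_{j+1}=\theta_j-\alpha_{j+1}\,g_{j+1}(\theta_j),\qquad j\ge0, \tag{1}$$

where $g_{j+1}$ is a stochastic gradient of $l_{j+1}$, drawn with fresh randomness.

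**Notation.** Norms are Euclidean. For a horizon $k\ge 0$ we write

$$F_j=\mathbb E\,l_{j+1}(\theta_j),\qquad G_j=\mathbb E\|\nabla l_{j+1}(\theta_j)\|^2,\qquad w_j=2\alpha_{j+1}-L\alpha_{j+1}^2,\qquad W=\sum_{j=0}^k w_j,$$

where $L$ is the smoothness constant below.

## 4 Method

### 4.1 Bounding the Gradient Norm

We use the assumptions of Cai et al. (2022). For all $j\ge1$ and $\theta,\theta'\in\mathbb R^d$:

- **A1** (smoothness). $\|\nabla l_j(\theta)-\nabla l_j(\theta')\|\le L\|\theta-\theta'\|$.
- **A2** (no bias). $\mathbb E\,g_j(\theta)=\nabla l_j(\theta)$.
- **A3** (noise). $\|\nabla l_j(\theta)-g_j(\theta)\|^2\le\rho^2$.
- **A4** (drift). $|l_{j+1}(\theta)-l_j(\theta)|\le\chi_j$.

Fresh randomness is needed only so that A2 holds at the current iterate, conditionally on the past. By induction, A1 and A3 make each iterate a bounded random vector, so all expectations below are finite. The following theorem is proved in Appendix A.

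**Theorem 1** (Cai et al., 2022). *Assume A1 to A4. For arbitrary learning rates,*

$$\sum_{j=0}^k w_jG_j\le 2(F_0-F_{k+1})+L\rho^2\sum_{j=0}^k\alpha_{j+1}^2+2\sum_{j=0}^k\chi_{j+1}. \tag{2}$$

*If all $w_j\ge0$ and $W>0$, in particular if all learning rates lie in $(0,2/L)$, then*

$$\min_{0\le j\le k}\mathbb E\|\nabla l_{j+1}(\theta_j)\|^2\le T_1+T_2+T_3, \tag{3}$$

*where*

$$T_1=\frac{2\big(l_1(\theta_0)-\mathbb E\,l_{k+2}(\theta_{k+1})\big)}{W},\qquad T_2=\frac{L\rho^2\sum_{j=0}^k\alpha_{j+1}^2}{W},\qquad T_3=\frac{2\sum_{j=0}^k\chi_{j+1}}{W}.$$

Inequality (3) is exactly the bound in the main text of Cai et al. Their paper has two misprints in its statement:

- **M1.** The learning rate condition is printed as $\alpha_k<L/2$, whereas their proof uses $\alpha_k<2/L$. For $L\le2$ the printed condition implies the intended one, so Theorem 1 covers it. For every $L>2$ the printed statement is false.
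- **M2.** The restatement in their appendix has $\chi_{j+1}^2$ in place of $\chi_{j+1}$ in $T_3$. That version is false.

Section 5 gives both counterexamples.

### 4.2 Centering at the Noiseless Update

Consider one step from $\theta_j$, with loss $l$, learning rate $\alpha$, true gradient $u$ and stochastic gradient $g$. For every center $z$, the function

$$q(\theta)=2l(\theta)-L\|\theta-z\|^2$$

is concave, so it lies below its tangent at $\theta_j$.

**Why does the center matter?** All centers give equivalent inequalities, but they leave different amounts of algebra to do. The choice $z=\theta_j$ gives the descent lemma, with its term $\|g\|^2$. The choice $z=\theta_j-\alpha u$ gives $\|u-g\|^2$, which A3 bounds directly. The only other occurrence of $g$ is linear, and A2 evaluates it.

| Step | Cai et al. (2022) | Appendix A |
|---|---|---|
| Use smoothness | cite the descent lemma | prove a tangent inequality |
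| Split $g$ and expand $\lVert g\rVert^2$ | needed | absent |
| Remove the resulting cross term | needed | absent |
| Apply A2 | twice | once |
| Apply A3 and A4, then sum | needed | needed |

## 5 Examples

All examples come from one family. Take $d=1$, $L>0$, $\chi\ge0$ and

$$l_j(\theta)=\tfrac L2\theta^2+j\chi,\qquad g_j(\theta)=L\theta+\varepsilon_j,$$

with independent $\varepsilon_j$ uniform on $\{-\rho,\rho\}$. A1 to A4 hold with $\chi_j=\chi$. From (1),

$$G_{j+1}=(1-Lw_j)G_j+L^2\alpha_{j+1}^2\rho^2,\qquad 2F_j=G_j/L+2(j+1)\chi. \tag{4}$$

Hence $w_jG_j=2(F_j-F_{j+1})+L\rho^2\alpha_{j+1}^2+2\chi$, and (2) is an equality for every schedule.

**The bound is attained.** Use a constant rate $\alpha\in(0,2/L)$, and choose $\theta_0$ so that $G_0=L\alpha\rho^2/(2-L\alpha)$. By (4), all $G_j$ are equal, so (3) is an equality too.

**Counterexample for M1.** Let $L>2$, $\rho=1$, $\chi=0$, $\theta_0=0$ and $k=1$. Choose $c$ with $2<c<\min\{1+\sqrt2,\,L^2/2\}$, and set $\alpha_1=1/L$ and $\alpha_2=c/L$. Both rates are below $L/2$. We have $w_0=1/L$ and $w_1=c(2-c)/L\in(-1/L,0)$, so $W>0$. By (4), $G_0=0$ and $G_1=1$. Equality in (2) gives $T_1+T_2+T_3=w_1/W<0$, so (3) fails.

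**Counterexample for M2.** Take the constant-rate example with $\chi=1/2$. Replacing $\chi$ by $\chi^2$ in $T_3$ strictly lowers the right side of an equality, so the resulting bound fails.

## 6 Conclusion

Centering a quadratic at the noiseless update removes the second-moment computation from the analysis of SGD in OCL, with no loss in the constants or the range of learning rates. The original proof was already elementary, and our gain is in the derivation only. In particular, inequality (5) below is algebraically equivalent to (2.8) of Ghadimi and Lan (2013), which they reach by expansion. The equality example also has a limitation: its drift is an additive constant, so it does not show that drift must harm optimization.

## Appendix A: Convergence Analysis of SGD in OCL

*Proof of Theorem 1.* Fix $j$ and a realization of the noise. Write $l=l_{j+1}$, $\alpha=\alpha_{j+1}$, $u=\nabla l(\theta_j)$ and $g=g_{j+1}(\theta_j)$, and set

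$$q(\theta)=2l(\theta)-L\|\theta-(\theta_j-\alpha u)\|^2 .$$

By Cauchy–Schwarz and **A1**, for all $a,b\in\mathbb R^d$,

$$\langle\nabla q(a)-\nabla q(b),a-b\rangle=2\langle\nabla l(a)-\nabla l(b),a-b\rangle-2L\|a-b\|^2\le0 .$$

So the derivative of $q$ along any line is nonincreasing, and the mean value theorem gives $q(\theta_j-\alpha g)\le q(\theta_j)-\alpha\langle\nabla q(\theta_j),g\rangle$. Since $\nabla q(\theta_j)=2(1-L\alpha)u$, this reads, term by term,

$$2l(\theta_{j+1})-L\alpha^2\|u-g\|^2\;\le\;2l(\theta_j)-L\alpha^2\|u\|^2-2\alpha(1-L\alpha)\langle u,g\rangle. \tag{5}$$

Take expectations. On the left, **A4** gives $\mathbb E\,l(\theta_{j+1})\ge F_{j+1}-\chi_{j+1}$, and **A3** gives $\|u-g\|^2\le\rho^2$. On the right, $u$ is determined by the past, so **A2** gives $\mathbb E\langle u,g\rangle=\mathbb E\|u\|^2=G_j$. Therefore

$$2F_{j+1}-2\chi_{j+1}-L\rho^2\alpha_{j+1}^2\;\le\;2F_j-w_jG_j .$$

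Summing over $j=0,\ldots,k$ gives (2). If all $w_j\ge0$, the left side of (2) is at least $W\min_jG_j$, and dividing by $W>0$ gives (3). $\qquad\blacksquare$
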